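# The Value of Sensing Without Probing in Energy Harvesting Cognitive Radio With Slowly Varying Primary Traffic

Claude

*Autonomous unpublished manuscript*

***Abstract*—An energy harvesting secondary user that must sense a channel before probing it can also sense and then decline to probe. This paper determines what that option is worth when the primary occupancy is a Markov chain with a long correlation time $1/\varepsilon$ and the battery capacity is proportional to that time. We assume known statistics, a noisy binary sensor, i.i.d. continuous fading with full support, and i.i.d. finite-variance energy arrivals that cannot sustain full-power operation on a free channel. We prove that the optimal long-run throughput is $g-A\sqrt{\kappa\varepsilon}+o(\sqrt\varepsilon)$. The constants $g$ and $A$ are given by one-dimensional integrals, and the option changes only $\kappa$. It lowers $\kappa$ if and only if the ratio of probing energy to sensing energy exceeds an explicit threshold, which depends on the two sensing error probabilities alone. Without the option, $\kappa$ grows linearly in the probing energy. With it, $\kappa$ converges exponentially fast to a finite limit given by a random-walk series.**

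***Index Terms*—Channel probing, cognitive radio, energy harvesting, fluid limit, quickest detection, spectrum sensing.**

## I. Introduction

An energy harvesting secondary user (SU) pays for information and for transmission from the same battery. Spectrum sensing gives a noisy indication of whether the primary users (PUs) are active. Channel probing provides the fading gain and also reveals the occupancy, since a pilot sent on a busy channel receives no feedback.

Wu, Jiang, and Tellambura [1] modeled this setting with the constraint that a probe must follow a positive sensing result. Their SU can stay idle (action '00'), sense without probing ('10'), or sense and probe after a positive result ('11'). Action '10' costs energy and never carries data. It is motivated in [1] as a way to update the belief when the battery is low, and it appears at low battery levels in the policy computed there. We ask how much throughput it contributes.

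### A. Related Works

*1) Sensing With Harvested Energy:* Sensing and transmission are jointly optimized by Markov decision processes in [1]–[3]. Abad, Ercetin, and Gündüz [4] prove a battery-dependent threshold structure for a Gilbert–Elliott channel with costly, error-free sensing. They also observe sensing at battery levels that are too low for transmission. These works obtain the optimal throughput numerically.

*2) Inspection and Change Detection:* Square-root rules for scheduling perfect inspections are classical [5], and fallible inspections are treated in [6], [7]. Banerjee and Veeravalli [8] give a two-threshold detector with on-off observations, which is asymptotically optimal as the false alarm probability vanishes. The threshold plans in our proofs are of this type. Dalang and Shiryaev [9] solve a Brownian detection problem with an observation cost, and [10] considers randomly replenished sampling rights. In these problems, observation does not compete with transmission for stored energy.

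*3) Large and Continuous Batteries:* Storage models lead to differential equations for online power control in [11]. Battery-dependent consumption is used in [12] to limit the loss from a finite battery. Neither work has a hidden occupancy state.

### B. Motivations, Problem Statement and Contributions

To our knowledge, the gain from action '10' has not been quantified, and no sharp expansion of the optimal throughput is known for a model with both noisy sensing and a finite battery. We consider PU activity that is slow relative to a slot, and a battery that holds the harvest of a constant number of correlation times. In this regime, the battery is nearly full and nearly empty for nonvanishing fractions of time. Under Assumption 1 below, the contributions are as follows.

1. We find the optimal throughput up to $o(\sqrt\varepsilon)$, with a converse over all causal policies (Theorem 2). The second term factors into a battery coefficient and the square root of a search cost.
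2. We find the exact probing energy above which action '10' improves that term (Theorem 1 and Corollary 1). It does not depend on the battery size, the harvesting and fading distributions, or the PU load.
3. We show that action '10' keeps the search cost bounded however expensive probing becomes, and we compute its limit.

The proofs borrow the running-extremum method for optimal stopping [13], Spitzer's identity [14], and martingale Lagrange multipliers [15].

*Notation convention:* $x^+=\max\{x,0\}$. A superscript "$-$" marks a quantity for the SU that is denied action '10'. Unless stated otherwise, asymptotic notation refers to $\varepsilon\to0$.

## II. System Model

We use the protocol of [1]. The channel is free ($C_t=1$) or busy ($C_t=0$) in slot $t$, with stationary probabilities $\pi_1,\pi_0>0$ and transition probabilities

$$p_{01}=\pi_1(1-e^{-\varepsilon}),\qquad p_{10}=\pi_0(1-e^{-\varepsilon}).$$

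Equivalently, $C_t=c(\varepsilon t)$, where $c(\cdot)$ is a stationary continuous-time chain that leaves state 0 at rate $\pi_1$ and state 1 at rate $\pi_0$.

Sensing costs energy $e_S$. Its result is positive with probability $p_O=1-p_{FA}$ on a free channel and $p_M=1-p_D$ on a busy one. Probing costs $e_P$ and succeeds exactly when the channel is free. After a successful probe, the SU sees the gain $H_t$ and chooses an energy $e$ from a finite set $\mathbf E_T$, which contains 0 and a positive level. It then earns $r_t=\log(1+eH_t)$. In all other cases, $r_t=0$.

Let $b_t$ be the energy available in slot $t$, $X_t$ the energy spent, and $E_t$ the harvest. Then

$$X_t\le b_t,\qquad b_{t+1}=\min\{b_t-X_t+E_{t+1},B\},\qquad B=\beta/\varepsilon, \tag{1}$$

where $\beta>0$ is fixed. The sequences $H_t$ and $E_t$ are i.i.d. They are independent of each other, of the occupancy, and of the sensing noise.

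*Assumption 1:*

- $e_S,e_P,p_{FA},p_M>0$ and $p_{FA}+p_M<1$.
- The distribution function of $H$ is continuous and is strictly increasing on $[0,\infty)$, and $\mathbb E\log(1+H)<\infty$.
- $E_t\ge0$ has finite variance and mean $\mu$, with $0<\mu<e_S+p_O(e_P+\max\mathbf E_T)$.

This covers the Rayleigh fading and Weibull arrivals used in [1], for mean harvests in the stated range.

The SU knows all statistics. Instead of the discounted criterion of [1], we use the throughput $\liminf_T T^{-1}\mathbb E\sum_{t<T}r_t$. Let $R$ be its supremum over causal policies, and $R^-$ its supremum over those that never use '10'. As a benchmark, let $R^{\rm gen}$ be the supremum when a genie announces $C_t$ at the start of each slot. This SU must still sense and probe before transmitting.

## III. Search Cost

### A. Search Plans

We first isolate the task of waiting for a busy channel to become free. Define the likelihood ratios $L_+=p_O/p_M>1$ and $L_-=p_{FA}/p_D<1$. Consider a channel that stays busy, and a variable $z$ that changes through three operations.

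- A *nap* of any length $s\ge0$ increases $z$ at unit speed for time $s$.
- A *test* '10' takes no time. It multiplies $z$ by $L_+$ with probability $p_M$, and by $L_-$ otherwise.
- A *test* '11' takes no time. It produces a failed probe and sets $z=0$ with probability $p_M$, and multiplies $z$ by $L_-$ otherwise.

Here $z$ is the Shiryaev–Roberts statistic. It is approximately the belief divided by $p_{01}$ when the belief is small.

A *plan* is an adaptive, possibly randomized rule that starts at $z=0$, alternates naps and tests, and stops immediately after some failed probe. Let $X$ be its total energy, $S$ its total nap time, and $Q$ the integral of $z$ over its naps. We require finite means and $\mathbb ES>0$. Any partial plan can be completed by a *reset*, which repeats '11' until a probe occurs and has mean energy $e_R=e_P+e_S/p_M$.

The *search cost* is

$$\kappa=\inf_{\text{plans}}\frac{2\,\mathbb EX\;\mathbb EQ}{(\mathbb ES)^2}, \tag{2}$$

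and $\kappa^-$ is the same infimum over plans without '10'. By the arithmetic–geometric mean inequality, every plan satisfies

$$\alpha\,\mathbb EX+\gamma\,\mathbb EQ\ge\sqrt{2\kappa\alpha\gamma}\;\mathbb ES\qquad(\alpha,\gamma\ge0). \tag{3}$$

Plans without '10' satisfy (3) with $\kappa^-$.

### B. Evaluating the Search Cost

Let $\chi(s)=1-((1-s)^+)^2$. Let $L_{(n)}$ be a product of $n$ independent factors, each equal to $L_+$ with probability $p_M$ and $L_-$ otherwise. Define

$$\kappa_\infty=e_S\exp\sum_{n\ge1}\frac{\mathbb E\chi(L_{(n)})}{n},\qquad \omega=\exp\Big(-\sum_{n\ge1}\frac{\mathbb E\min\{1,L_{(n)}\}}{n}\Big), \tag{4}$$

$$j=\max_{0\le s\le1}\Big\{\chi(s)-p_M\sum_{i\ge0}p_D^i\,\chi(L_+L_-^is)\Big\},\qquad \rho=\frac{1-j}{j\,p_M}. \tag{5}$$

The series in (4) converge because $\chi(x)\le2\min\{1,x\}\le2\sqrt x$ and $\mathbb E\sqrt{L_{(1)}}<1$. The constant $\omega$ is Lorden's L-number [16].

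*Theorem 1:* Under Assumption 1, we have $0<\rho<\infty$, and:

i) $\kappa^-=(e_S+p_Me_P)\,(1-p_{FA}^2/p_D)/p_O^2$;

ii) $\kappa=\kappa^-$ if $e_P/e_S\le\rho$, and $\kappa<\kappa^-$ if $e_P/e_S>\rho$;

iii) $(1-e^{-\omega e_P/e_S})^2\,\kappa_\infty\le\kappa\le\kappa_\infty$.

*Proof:* See Appendix A. ■

*Remark 1:* Without '10', every missed detection triggers a probe. With '10', a doubtful positive result can be checked by further sensing. Statement (iii) shows that such checking removes the probing energy from the search cost, up to an exponentially small term.

## IV. Fluid Battery Model

### A. Energy Prices

When energy has price $\lambda\ge0$, the best mean profit of action '11' on a free channel is

$$w(\lambda)=p_O\,\mathbb E\max_{e\in\mathbf E_T}\{\log(1+eH)-\lambda(e+e_P)\}-\lambda e_S. \tag{6}$$

The maximizer is almost surely unique, since the rate difference between two levels is strictly monotone in $H$. It is nonincreasing in $\lambda$, and the probability that it equals 0 is strictly increasing. Hence the mean consumption $u=-w'$ is continuous, positive, and strictly decreasing. Assumption 1 gives $\mu<u(0)$. Let $\lambda^\circ$ be the root of $w$, and put

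$$\Psi(\lambda)=\mu\lambda+w(\lambda)^+,\qquad\Gamma(\lambda)=\mu\lambda+\pi_1w(\lambda)^+.$$

The function $\Psi$ has a unique minimizer $\ell_+\in(0,\lambda^\circ]$. It is strictly monotone on each side of $\ell_+$, and $u>\mu$ on $[0,\ell_+)$.

For $g\in(\pi_1\Psi(\ell_+),\min\Gamma)$, let $\ell_-\in(0,\ell_+)$ solve $\pi_1\Psi(\ell_-)=g$, and define

$$\hat y(\ell)=\mu\int_\ell^{\ell_+}\frac{u(x)-\mu}{\Gamma(x)-g}\,dx,\qquad \ell_-\le\ell\le\ell_+. \tag{7}$$

*Lemma 1:* For each $\beta>0$, exactly one such $g$ satisfies $\hat y(\ell_-)=\beta$.

*Proof:* See Appendix B. ■

Fix this $g$. Let $\lambda_1:[0,\beta]\to[\ell_-,\ell_+]$ be the inverse of $\hat y$, and set

$$\lambda_0=\frac{g-\pi_1\Psi(\lambda_1)}{\pi_0\mu},\qquad \Delta=\lambda_1-\lambda_0=\frac{\Gamma(\lambda_1)-g}{\pi_0\mu}>0,$$

$$v=u(\lambda_1)-\mu,\qquad D=\frac{g-\mu\lambda_0}{\pi_1}.$$

The values $\lambda_0(y)$ and $\lambda_1(y)$ serve as energy prices on a busy and a free channel at scaled battery level $y=\varepsilon b$. We have $\lambda_0>0$ on $[0,\beta)$, $\lambda_0(\beta)=0$, and $v>0$ on $(0,\beta]$. Differentiation and substitution give

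$$\mu\lambda_0'=-\pi_1\Delta,\qquad v\lambda_1'=-\pi_0\Delta,\qquad D'=\Delta, \tag{8}$$

$$\mu\lambda_0+\pi_1D=g=\Psi(\lambda_1)-\pi_0D. \tag{9}$$

### B. Stationary Distribution

The *fluid battery* $y(\cdot)$ rises at rate $\mu$ while $c=0$, until it reaches $\beta$. It falls at rate $v(y)$ while $c=1$, until it reaches 0. Define measures on $[0,\beta]$ by

$$\nu_0=\frac{k\,dy}{\mu\Delta}+\frac{k}{\pi_1\Delta(\beta)}\,\delta_\beta,\qquad \nu_1=\frac{k\,dy}{v\Delta}+\frac{k}{\pi_0\Delta(0)}\,\delta_0, \tag{10}$$

where $\delta_x$ is a unit mass at $x$, and $k$ is chosen so that $\nu_0$ has mass $\pi_0$.

*Lemma 2:* Suppose that a probability measure $(\nu_0',\nu_1')$ on $\{0,1\}\times[0,\beta]$ has $\nu'_0\{0\}=\nu_1'\{\beta\}=0$. Suppose also that

$$\int[\mu f_0'+\pi_1(f_1-f_0)]\,d\nu_0'=\int[vf_1'+\pi_0(f_1-f_0)]\,d\nu_1' \tag{11}$$

for all smooth $f_0,f_1$ that are constant near each endpoint. Then it equals $(\nu_0,\nu_1)$. In particular, (10) is the stationary law of $(c,y)$. Under this law, $\Lambda=\lambda_c(y)$ satisfies

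$$g=\mu\,\mathbb E\Lambda+\mathbb E[c\,w(\Lambda)]+k\beta. \tag{12}$$

*Proof:* See Appendix B. ■

Finally, define the positive constant

$$A=\int\sqrt{2\pi_1\,\lambda_0(y)\,w(\lambda_1(y))}\;\nu_0(dy). \tag{13}$$

## V. Optimal Throughput

### A. Two-Term Expansion

*Theorem 2:* Let Assumption 1 hold and let $B=\beta/\varepsilon$. As $\varepsilon\to0$ with all other parameters fixed,

$$R=g-A\sqrt{\kappa\varepsilon}+o(\sqrt\varepsilon),\qquad R^-=g-A\sqrt{\kappa^-\varepsilon}+o(\sqrt\varepsilon),$$

and $R^{\rm gen}=g+o(\sqrt\varepsilon)$.

*Proof:* See Appendix C for the upper bounds and Appendix D for the lower bounds. ■

Thus $A\sqrt{\kappa\varepsilon}$ is, to leading order, the throughput lost because the occupancy is hidden.

*Corollary 1:* Under the conditions of Theorem 2, the gain $R-R^-$ is of exact order $\sqrt\varepsilon$ if $e_P/e_S>\rho$, and is $o(\sqrt\varepsilon)$ otherwise. Moreover,

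$$\lim_{\varepsilon\to0}\frac{R^{\rm gen}-R^-}{R^{\rm gen}-R}=\sqrt{\frac{\kappa^-}{\kappa}}. \tag{14}$$

This limit depends only on $p_{FA}$, $p_M$, and $e_P/e_S$. For a fixed sensor, it grows in proportion to $\sqrt{e_P/e_S}$ as $e_P/e_S\to\infty$.

*Proof:* Combine Theorems 1 and 2, using $A>0$ and $\kappa>0$. ■

*Remark 2:* The threshold concerns the leading term. Below it, an optimal policy may still use '10' in some states, as the policy computed in [1] does. The total benefit of doing so is $o(\sqrt\varepsilon)$.

### B. Structure of a Near-Optimal Policy

The policies in Appendix D have two modes.

1. *Tracking:* The SU converts its battery level into a price, which is close to $\lambda_1$ except near the ends of the battery. It plays '11' whenever (6) is positive at that price, and transmits with the maximizer in (6). A failed probe starts a search.
2. *Searching:* The SU repeats one nearly optimal plan for (2) until a probe succeeds. The naps are stretched by a battery-dependent factor of order $\varepsilon^{-1/2}$.

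The same plan serves every battery level. Only its time scale changes.

## VI. Numerical Example

We evaluate the formulas for the sensor of [1], which has $p_{FA}=0.2$ and $p_M=0.1$. No simulation is involved. Here $L_+=8$ and $L_-=2/9$, which gives

$$j\approx0.744,\qquad\rho\approx3.44,\qquad\kappa^-\approx1.493\,(e_S+0.1e_P),\qquad\kappa_\infty\approx2.05\,e_S.$$

By (2), $\kappa$ is nondecreasing in $e_P$. Above the threshold, it therefore lies between its value at the threshold, about $2.007e_S$, and $\kappa_\infty$.

TABLE I. Search Costs and Loss Ratio

| $e_P/e_S$ | $\kappa^-/e_S$ | $\kappa/e_S$ | Ratio (14) |
|---|---|---|---|
| 2 | 1.79 | 1.79 | 1 |
| 5 | 2.24 | 2.00–2.06 | 1.04–1.06 |
| 20 | 4.48 | 2.00–2.06 | 1.47–1.50 |
| 50 | 8.96 | 2.00–2.06 | 2.08–2.12 |

The energy ratio used in [1] is 2, which is below the threshold.

## VII. Conclusions

For slow primary traffic and a battery proportional to its correlation time, we obtained the first two terms of the optimal throughput. At this order, sensing without probing serves to check a positive result before paying for a probe. It helps exactly when $e_P/e_S$ exceeds a threshold set by the sensor.

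Two questions remain open.

*Intermediate probing energy:* For $\rho<e_P/e_S<\infty$, the constant $\kappa$ is characterized by (2) and bounded by Theorem 1, but we have no closed form.

*Finite correlation time:* We give no rate for the $o(\sqrt\varepsilon)$ terms. The results therefore do not quantify the gain at a given $\varepsilon$, such as the value $\varepsilon\approx0.22$ simulated in [1].

## Appendix A: Proof of Theorem 1

Call a bounded Lipschitz function $J$ with $J(0)=0$ a *certificate* for $G\ge0$ if

$$J'(z)\ge G-z\ \text{ a.e.},\qquad J(z)\le\mathbb E[\text{energy of the test}+J(z')] \tag{15}$$

for every permitted test, where $z'$ is the value after the test. Along any plan, the running value of $X+Q-GS+J(z)$ is then a submartingale. Hence $\mathbb EX+\mathbb EQ\ge G\,\mathbb ES$. Stretching all naps by $\sigma$ gives $\mathbb EX+\sigma^2\mathbb EQ\ge\sigma G\,\mathbb ES$ for every $\sigma>0$. The search cost is therefore at least $G^2/2$.

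We construct a candidate $J$ for each test type, following the idea of [13]. Let $\bar e$ be the mean energy of the test on a busy channel. Let $\mathbb E_1$ refer to i.i.d. likelihood ratios on a free channel. Thus $L=L_-$ with probability $p_{FA}$, and otherwise $L=L_+$ for '10' and $L=\infty$ for '11'. If $f(0)=0$, then

$$\mathbb Ef(z')=\mathbb E_1[f(zL)/L],$$

with the term at $L=\infty$ read as zero.

Put $Y=\inf_{n\ge1}L_{(n)}$ and $M=\min\{1,Y\}$. Under the free law, $M>0$ almost surely, and $Y=LM'$ with $M'$ a copy of $M$ independent of $L$. Define

$$\bar M=\mathbb E_1M,\qquad\omega_*=\mathbb E_1(1-1/Y)^+,\qquad F(s)=\mathbb E_1[\chi(sM)/M].$$

Then $F'(s)=2\mathbb E_1(1-sM)^+\ge2(1-\bar Ms)$, with equality for $s\le1$. Also,

$$F(s)-\mathbb EF(s')=\mathbb E_1\Big[\Big(\chi(s)-\frac{\chi(sY)}{Y}\Big)\mathbf 1\{Y>1\}\Big]\le\omega_*,$$

with equality for $s\ge1$. Indeed, on $\{Y>1\}$ the integrand is nondecreasing in $s$ and equals $1-1/Y$ for $s\ge1$. Set

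$$z_*=\sqrt{2\bar e\bar M/\omega_*},\qquad G=z_*/\bar M,\qquad J(z)=(\bar e/\omega_*)F(z/z_*).$$

Both inequalities in (15) hold for this test type. The first is an equality for $z\le z_*$, and the second for $z\ge z_*$. Moreover, $G^2/2=\bar e/(\omega_*\bar M)$. The *threshold rule* naps while $z<z_*$ and tests while $z\ge z_*$. Under this rule, $X+Q-GS+J(z)$ is a martingale.

### A. Proof of Statement (i)

For '11', we have $\bar e=e_S+p_Me_P$ and $\omega_*=p_O$. Also, $M=L_-^i$ with probability $p_Op_{FA}^i$. Therefore $\bar M=p_O/(1-p_{FA}^2/p_D)$ and

$$J(z)=\bar e\sum_{i\ge0}p_D^i\,\chi(L_-^iz/z_*). \tag{16}$$

This function is bounded, so $\kappa^-\ge G^2/2$. The threshold rule, stopped at its first probe, has $\mathbb EX+\mathbb EQ=G\,\mathbb ES$. By (3), $\kappa^-\le G^2/2$.

### B. Proof of Statement (ii)

Apply a test '10' to (16). With $s=z/z_*$, the difference $J(z)-\mathbb EJ(z')$ is $\bar e$ times the expression in braces in (5). That expression is nonincreasing for $s\ge1$, so the largest difference is $\bar ej$. Clearly $j<1$. Also $j>0$ by Jensen's inequality, since $\mathbb Ez'=z$ and $J$ is strictly concave near 0.

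The condition $\bar ej\le e_S$ is equivalent to $e_P/e_S\le\rho$. When it holds, (16) is a certificate for both tests, and $\kappa=\kappa^-$.

Otherwise, nap from 0 to a maximizing point in $(0,z_*]$ and test '10' once. Then follow the threshold rule for '11' until a probe occurs. This plan has

$$\mathbb EX+\mathbb EQ-G\,\mathbb ES=e_S-\bar ej<0.$$

By (3), $\kappa<G^2/2=\kappa^-$.

### C. Proof of Statement (iii)

Now use the construction for '10', with $\bar e=e_S$. Under the free law, $\log L_{(n)}$ is a random walk with bounded steps and positive drift. Spitzer's identity [14] states that, for real $\theta$,

$$\mathbb E_1M^\theta=\exp\sum_{n\ge1}\frac1n\,\mathbb E_1[\min\{1,L_{(n)}\}^\theta-1].$$

Taking $\theta=1$ gives $\bar M$. For $-1<\theta<0$, we have $\mathbb E_1L^\theta<1$, and expanding $\log(1-\mathbb E_1L^\theta)$ gives

$$\mathbb E_1(1-Y^\theta)^+=\mathbb E_1M^\theta\,(1-\mathbb E_1L^\theta)=\exp\Big(-\sum_{n\ge1}\frac1n\mathbb E_1\min\{1,L_{(n)}^\theta\}\Big).$$

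Letting $\theta\downarrow-1$ and changing to the busy law yields $\omega_*=\omega$. Since $x(1-x)^++\min\{1,x\}=\chi(x)$, we obtain $G^2/2=\kappa_\infty$.

For the upper bound, follow the threshold rule until the total nap time is $T$, and then reset. Since $J\ge0$, the martingale identity bounds the mean of $X+Q$ over any fixed number of tests before the reset by $GT$. Monotone convergence shows that this is a plan, with $S=T$ and $\mathbb EX+\mathbb EQ\le GT+e_R$. Apply (3) and let $T\to\infty$.

For the lower bound, let $a=e^{-\omega e_P/e_S}$ and

$$J_a(z)=\max_{0\le x\le z}\{J(x)-aGx\}.$$

Since $J$ is concave, $J_a'=(J'-aG)^+\ge(1-a)G-z$. Let $x$ attain the maximum. Because $\mathbb EL=1$ under the busy law,

$$J_a(z)\le e_S+\mathbb E[J(xL)-aGxL]\le e_S+\mathbb EJ_a(zL). \tag{17}$$

Under the free law, $1/L_{(n)}$ is a mean-one martingale, so $\Pr_1\{M\le x\}\le x$. Hence $F'(s)\le2\int_0^1(1-sx)^+dx\le\min\{2,1/s\}$, and

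$$\sup J_a\le\frac{e_S}{\omega}\int_0^\infty(\min\{2,1/s\}-2a)^+ds=\frac{e_S}{\omega}\log\frac1a=e_P.$$

Replacing $J_a(zL_+)$ by $e_P$ in (17) gives the inequality for '11'. Thus $J_a$ is a certificate for $(1-a)G$ with both tests permitted.

## Appendix B: Proofs of Lemmas 1 and 2

### A. Proof of Lemma 1

The interval for $g$ is nonempty because $\Gamma(\lambda)=\pi_0\mu\lambda+\pi_1\Psi(\lambda)$ and $\ell_+>0$. As $g$ increases, $\ell_-$ decreases and the integrand in (7) increases. Hence $\hat y(\ell_-)$ is continuous and strictly increasing in $g$. It tends to 0 at the left endpoint.

Let $\lambda^*\le\ell_+$ minimize $\Gamma$, and let $d=\min\Gamma-g\downarrow0$. We have $u(\lambda^*)>\mu$. This is immediate if $\lambda^*<\ell_+$, and otherwise follows from $\Gamma'(\lambda^*-)\le0$. Also, $\Gamma(x)-g\le d+O(|x-\lambda^*|)$.

If $\lambda^*>0$, then $\pi_1\Psi(\lambda^*)<\min\Gamma$, so $\ell_-$ eventually stays a fixed distance below $\lambda^*$. If $\lambda^*=0$, then $\ell_-=O(d)$ because $\Psi'(0)<0$. In both cases, $\hat y(\ell_-)$ diverges at least logarithmically.

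### B. Proof of Lemma 2

Taking $f_0=f_1$ in (11) shows that $\mu\nu_0'=v\nu_1'$ on $(0,\beta)$. Call this measure $\Phi$. Taking $f_1=0$ and $f_0$ compactly supported, and using (8), gives the distributional equation

$$\Phi'=(\pi_0/v-\pi_1/\mu)\Phi=-(\Delta'/\Delta)\Phi.$$

Hence $\Phi$ has density $k'/\Delta$ for some constant $k'$. General $f_0$ then gives $\pi_1\nu_0'\{\beta\}=\Phi(\beta)$ and $\pi_0\nu_1'\{0\}=\Phi(0)$. Constant test functions show that $\nu_0'$ has mass $\pi_0$, so $k'=k$.

The fluid process regenerates at $(0,\beta)$ with finite mean cycle length, and therefore has a stationary law. This law satisfies (11). It gives no mass to $(0,0)$ or $(1,\beta)$, since these states are left immediately. It is thus (10).

Finally, integrate (9) against $\nu_0$ and $\nu_1$. Equation (12) follows from

$$\pi_1\!\int D\,d\nu_0-\pi_0\!\int D\,d\nu_1=[D\Phi]_0^\beta-\int D\Phi'\,dy=\int\Delta\Phi\,dy=k\beta.$$

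## Appendix C: Proof of the Upper Bounds in Theorem 2

### A. Removing the Battery Constraint

Run a stationary fluid battery driven by the same $c(\cdot)$ as the channel, and let $\Lambda_t=\lambda_{c(\varepsilon t)}(y(\varepsilon t))$. This process does not depend on the policy.

By (8), the motion of $\lambda_c(y)$ between jumps cancels the mean effect of its jumps, except at two states. The drift is $\pi_1\Delta(\beta)$ at $(0,\beta)$ and is negative at $(1,0)$. By (10), its positive part has mean $k$. Given the past of $(c,y)$ up to time $\varepsilon t$, the level $b_{t+1}\in[0,B]$ is independent of its future. Therefore

$$\mathbb E[b_{t+1}(\Lambda_{t+1}-\Lambda_t)]\le B\varepsilon k=\beta k.$$

Multiply $X_t\le E_{t+1}+b_t-b_{t+1}$ by $\Lambda_t$ and sum by parts. This gives

$$\sum_{t<T}\mathbb E[\Lambda_tX_t]\le T(\mu\mathbb E\Lambda+\beta k)+O(B).$$

Let $I_t$ indicate action '00'. In a free slot, $w(\Lambda_t)\ge0$, and every action has conditional mean of $r_t-\Lambda_tX_t$ at most $w(\Lambda_t)$. By (12),

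$$\sum_{t<T}\mathbb Er_t\le Tg+O(B)-\sum_{t<T}\mathbb E\big[(1-C_t)\Lambda_tX_t+C_tw(\Lambda_t)I_t\big]. \tag{18}$$

This also holds with the genie. The last sum is nonnegative, so $R^{\rm gen}\le g$.

### B. Reduction to a Plan

Now consider an SU without the genie. Divide time into blocks of $n=\lceil\varepsilon^{-3/4}\rceil$ slots, and label the slots of one block $1,\dots,n$. Condition on the history through slot 0, with $C_0=0$ and fluid level $y\in(0,\beta)$.

The fluid level moves by $O(n\varepsilon)$ within the block. Hence there are deterministic bounds $\Lambda_t\ge\alpha=\lambda_0(y)-o(1)$ in busy slots and $w(\Lambda_t)\ge\gamma=w(\lambda_1(y))-o(1)$ in free slots.

Let $P_\infty$ be the law given that the block is entirely busy. This event has probability $1-o(1)$. Let $P_s$ be the law given that the block is busy before slot $s$ and free from $s$ onward. This event has probability $(1-o(1))\pi_1\varepsilon$, uniformly in $s$.

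Let $L_m$ equal $1$, $L_-$, $L_+$, or $0$ according as slot $m$ is idle, has a negative result, has a positive result without a probe, or has a failed probe. On observation paths without a successful probe before slot $t$, the likelihood ratio of $P_s$ to $P_\infty$ is $\prod_{s\le m<t}L_m$. Consequently,

$$\sum_{s=1}^tP_s\{I_t=1\}\ge\mathbb E_\infty[I_tZ_t],\qquad Z_t=\sum_{s=1}^t\ \prod_{s\le m<t}L_m. \tag{19}$$

Under $P_\infty$, regard each idle slot as a unit nap and each other slot as a test. The energy arrivals act as independent randomization. This defines a partial plan with $S\ge n-X/e_S$. During nap $t$, its statistic $z$ is at most $Z_t$, so $Q\le\sum_tI_tZ_t$.

The block's contribution to the last sum in (18) is therefore at least $(1-o(1))\Xi$, where $\Xi=\alpha\mathbb EX+\pi_1\varepsilon\gamma\,\mathbb EQ$. Append a reset and apply (3), which is trivial if $\mathbb ES=0$:

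$$\Xi+\alpha e_R\ge\sqrt{2\kappa\pi_1\varepsilon\alpha\gamma}\,(n-\mathbb EX/e_S).$$

Since $\mathbb EX\le\Xi/\alpha$ and $n\sqrt\varepsilon\to\infty$,

$$\frac{\Xi}{n\sqrt\varepsilon}\ge\sqrt{2\kappa\pi_1\lambda_0(y)w(\lambda_1(y))}-o(1).$$

The error depends on $y$, but not on the policy or the history. Integrating over $\nu_0$ and applying Fatou's lemma gives $R\le g-A\sqrt{\kappa\varepsilon}+o(\sqrt\varepsilon)$. A policy without '10' produces a plan without '10', which proves the bound for $R^-$.

## Appendix D: Proof of the Lower Bounds in Theorem 2

Fix a small $\eta>0$, and write $\delta=\sqrt{\eta\varepsilon}$ and $y_t=\varepsilon b_t$. The constant $K$ may change from line to line, but depends on neither $\eta$ nor $\varepsilon$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\varepsilon\to0$ with $\eta$ fixed.

### A. A Price for the Actual Battery

Let $\bar\lambda=\lambda^\circ+1$ and $e_{\max}=e_S+e_P+\max\mathbf E_T$. Extend $\hat y$ to $[0,\bar\lambda]$ by constants. Let $U$ be the set of points within $2\eta$ of $\ell_-$ or $\ell_+$. Define

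$$\hat b(\lambda)=e_{\max}+\frac{\theta\,\hat y(\lambda)}{\varepsilon}+\int_\lambda^{\bar\lambda}\Big(K_\eta+\frac{\mathbf 1_U(x)}{\delta}\Big)dx,$$

where $K_\eta$ is chosen below and $\theta$ makes $\hat b(0)=B$. For small $\varepsilon$, we have $0\le(1-\theta)\beta\le9\delta$ and $|\varepsilon\hat b-\hat y|\le9\delta$.

Let $\tilde\lambda$ be the inverse of $\hat b$, extended by $\bar\lambda$ on $[0,e_{\max}]$ and by 0 beyond $B$. It has three properties for small $\varepsilon$.

a) For $b\le B$, the projection of $\tilde\lambda(b)$ onto $[\ell_-,\ell_+]$ is $\lambda_1(y')$ for some $y'$ with $|y'-\varepsilon b|\le9\delta$.

b) $\varepsilon\int_0^B|\tilde\lambda(b)-\lambda_1(\varepsilon b)|\,db\le K\delta$. This follows by computing the area between the two graphs along the other axis.

c) $\tilde\lambda$ is $1/K_\eta$-Lipschitz. Its slope has magnitude at most $\delta$ wherever its value is within $2\eta$ of $[\ell_-,\ell_+]$. This holds because $|\hat y'|$ is bounded away from zero on $[\ell_-,\ell_+]\setminus U$.

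### B. Drift Inequality

Extend $\lambda_0$ by 0 beyond $\beta$, and define

$$W_0(b)=\int_0^b\lambda_0(\varepsilon x)\,dx,\qquad W_1(b)=\frac{D(0)}{\varepsilon}+\int_0^b\tilde\lambda(x)\,dx.$$

Both functions are constant beyond $B$. Hence $W_i(b_{t+1})=W_i(b_t+\xi)$, where $\xi=E_{t+1}-X_t$. By (8) and (b), $|\varepsilon(W_1-W_0)(b)-D(\varepsilon b)|\le K\delta$ on $[0,B]$.

Consider the mean error in replacing $W_i(b_t+\xi)-W_i(b_t)$ by $W_i'(b_t)\xi$. For $W_0$, it is $O(\varepsilon)$, since $\lambda_0$ is Lipschitz. For $W_1$, there are two cases.

- Suppose that $\tilde\lambda(b_t)$ is within $\eta$ of $[\ell_-,\ell_+]$. By (c), the error is at most $\delta\mathbb E\xi^2/2+\bar\lambda\,\mathbb E[|\xi|\mathbf 1\{|\xi|>\eta/\delta\}]$. Finite variance makes the second term $o(\sqrt\varepsilon)$.
- Otherwise, $\Psi(\tilde\lambda(b_t))$ exceeds the value of $\Psi$ at the projection by at least a positive constant depending on $\eta$. Choose $K_\eta$ so that this constant exceeds $(\mathbb EE_t^2+e_{\max}^2)/(2K_\eta)$, which bounds the error.

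By (a) and (9), in both cases $\Psi(\tilde\lambda(b_t))$ minus the error is at least $g+\pi_0D(y_t)-K\delta$.

A change of occupancy contributes $\pi_1D(y_t)$ to the mean increment of $W_{C_t}(b_t)$ in a busy slot, and $-\pi_0D(y_t)$ in a free slot, up to $K\delta$. Using (9) again, every feasible policy satisfies

$$\mathbb E[r_t+W_{C_{t+1}}(b_{t+1})-W_{C_t}(b_t)]\ge g-K\delta-\mathbb Ed_t, \tag{20}$$

where the *loss* in slot $t$ is

$$d_t=\begin{cases}\lambda_0(y_t)X_t,&C_t=0,\\ w(\tilde\lambda(b_t))^+-r_t+\tilde\lambda(b_t)X_t,&C_t=1.\end{cases}$$

The $W$ terms telescope, so it remains to bound the average loss.

### C. The Policy

In tracking mode, play '11' if $w(\tilde\lambda(b_t))>0$ and '00' otherwise. Transmit with the maximizer in (6) at price $\tilde\lambda(b_t)$. This is feasible because $w(\tilde\lambda(b))>0$ implies $b>e_{\max}$.

Tracking has zero mean loss in free slots. A genie-aided SU that tracks in free slots and idles in busy ones thus earns at least $g-K\delta$. Since $\eta$ is arbitrary, the claim for $R^{\rm gen}$ follows.

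Without the genie, start in tracking mode and leave it at a failed probe. Tracking then spends mean energy at most $e_R$ per busy period, which is $O(\varepsilon)$ per slot.

For searching, choose a plan whose ratio in (2) is below $\kappa+\eta$. We may assume that it has at most $N$ tests and total nap time at most $N$, apart from a final reset. Indeed, truncating a plan at these limits and appending a reset preserves its three means as $N\to\infty$. Below, $\mathbb EX$, $\mathbb ES$, and $\mathbb EQ$ refer to this plan.

Choose a continuous $\bar w$ with $w(\lambda_1)\le\bar w\le w(0)$ that equals $w(\lambda_1)$ on $[0,\beta-2\eta]$ and $w(0)$ on $[\beta-\eta,\beta]$. By (a), $w(\tilde\lambda(b))^+\le\bar w(\varepsilon b)+o(1)$ uniformly. Define positive continuous functions of $y$ by

$$\sigma^2=\frac{(\lambda_0+\eta)\,\mathbb EX}{\pi_1(\bar w+\eta)\,\mathbb EQ},\qquad\psi^2=2\pi_1(\kappa+\eta)(\lambda_0+\eta)(\bar w+\eta).$$

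A search that starts at level $y$ runs the plan, replacing a nap of length $s$ by $\lceil\sigma(y)s/\sqrt\varepsilon\rceil$ idle slots. Before each test, it waits until $b_t\ge e_S+e_P$. It sends no data. A successful probe returns the SU to tracking. If the plan ends with a failed probe, a new search starts.

### D. Loss of One Search

Every search starts just after a busy slot. Let $n$ be its length. Let $\zeta$ be its number of waiting slots plus twice its number of tests, so that $n\le\sigma N/\sqrt\varepsilon+\zeta$.

Given any occupancy path, every moment of $\zeta$ is bounded uniformly in $\varepsilon$. This is because each reset test ends the search with probability at least $p_M$, and the time needed to harvest $e_S+e_P$ has a geometric tail.

Put $n_0=\lceil\varepsilon^{-0.6}\rceil$. The loss per search slot is bounded, so each of the following events contributes $o(1)$ to the mean loss:

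- $n>n_0$, by the moment bounds;
- a harvest above $\varepsilon^{-0.9}$ within $n_0$ slots, which has probability $O(\varepsilon^{1.2})$ by Chebyshev's inequality;
- two or more occupancy changes within $n_0$ slots, which has probability $O(\varepsilon^{0.8})$.

Outside these events, $y_t=y+o(1)$ throughout the search. Paths with no occupancy change contribute at most $\lambda_0(y)\mathbb EX+o(1)$.

A single change at a given slot $s$ has probability at most $\pi_1\varepsilon$. The energy terms of all such paths contribute $O(n_0\varepsilon)=o(1)$. No successful probe precedes any slot of a search, so the change of measure behind (19) gives

$$\sum_{1\le s\le t\le n_0}P_s\{t\le n\}\le\mathbb E_\infty\sum_{t\le n}Z_t.$$

The sum $\sum_{t\le n}Z_t$ runs over pairs of slots $s\le t$, with weights in $[0,L_+^N]$. The quantity $\sigma^2Q/\varepsilon$ is the integral of the same weights over ordered pairs of stretched nap times. The two differ only through diagonal pairs and pairs involving a test, a wait, or a rounded slot. The difference is $O((\zeta+1)n)$, whose mean is $O(\varepsilon^{-1/2})$.

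Uniformly in $y$, the mean loss of the search is therefore at most

$$\lambda_0\mathbb EX+\pi_1\bar w\sigma^2\mathbb EQ+o(1)\le\psi\sigma\,\mathbb ES+o(1).$$

The paths with no occupancy change also give

$$\sqrt\varepsilon\;\mathbb E\sum_{t\le n}(1-C_t)\psi(y_t)\ge\psi\sigma\,\mathbb ES-o(1).$$

Since $\psi\sigma$ is bounded away from zero, summing over the searches that start before time $T$ yields

$$\limsup_T\frac1T\sum_{t<T}\mathbb Ed_t\le(1+o(1))\sqrt\varepsilon\int\psi\,d\nu_0^\varepsilon+O(\varepsilon). \tag{21}$$

Here $\nu^\varepsilon$ is a limit point of the time-averaged laws of $(C_t,y_t)$, chosen to maximize the integral.

The same estimates show that a search has mean energy $O(1)$, mean number of free slots $O(1)$, and mean length of order $\varepsilon^{-1/2}$. Hence the average energy spent in busy slots and the fraction of free slots spent searching are both $O(\sqrt\varepsilon)$.

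### E. Distribution of the Battery Level

Let $\nu'$ be a weak limit of $\nu^\varepsilon$. For smooth $f_0,f_1$, the time average of

$$\varepsilon^{-1}\,\mathbb E[f_{C_{t+1}}(y_{t+1})-f_{C_t}(y_t)]$$

tends to zero. Expand this expression to first order. The remainder is $O(\varepsilon)$ because $\mathbb E\xi^2$ is bounded.

In busy slots away from $\beta$, the mean battery increment is $\mu$, up to an error that vanishes on time average. In free tracking slots, it is $-v(y_t)+o(1)$ on compact subsets of $(0,\beta)$, by (a). Near $\beta$, it is at most $-v(y_t)+o(1)$, since both a lower price and overflow reduce it. Free search slots are negligible. Thus $\nu'$ satisfies (11).

To check the endpoint masses, take $f_1=0$ and $f_0(0)=0$, with $0\le f_0'\le1$, $f_0'(0)=1$, and $f_0'$ supported in $[0,a]$. The same expansion gives $\mu\nu_0'\{0\}\le a$. Next take $f_0=0$ and $f_1(0)=0$, with $0\le f_1'\le1$, $f_1'(\beta)=1$, and $f_1'$ supported in $[\beta-a,\beta]$. This gives $v(\beta)\nu_1'\{\beta\}\le a$. Letting $a\to0$ and applying Lemma 2 shows that $\nu'=(\nu_0,\nu_1)$.

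Combining (20) and (21),

$$\limsup_{\varepsilon\to0}\frac{g-R}{\sqrt\varepsilon}\le K\sqrt\eta+\int\psi\,d\nu_0.$$

As $\eta\to0$, the right side tends to $A\sqrt\kappa$ by bounded convergence, using $\lambda_0(\beta)=0$. Tracking and resets never use '10', so choosing a plan without '10' proves the corresponding bound for $R^-$. This completes the proof of Theorem 2.
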